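\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbf{R}}
\newcommand{\cl}{\overline}
\newcommand{\V}{\mathcal{V}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\B}[1]{\textup{\textbf{(B#1)}}}
\newcommand{\Bp}[1]{\textup{\textbf{(B#1$'$)}}}

\begin{document}

\title{Why is multidimensional screening a convex program?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A principal who sells products $y$ to agents $x$ with preferences $b(x,y)$
can induce exactly those indirect utilities which are $b$-convex. Figalli,
Kim and McCann proved that these functions form a convex set if and only if
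$b$ is non-negatively cross-curved. We give a short, self-contained proof in
which the curvature inequality is never integrated. It rests on one
observation, which involves no curvature: a $C^2$ function is $b$-convex as
soon as it satisfies the agents' first and second order conditions. For
averages of two functions $b(\cdot,y)$, the second order condition is
non-negative cross-curvature itself, so necessity and sufficiency come
together. The argument needs two derivatives of $b$ instead of four.
\end{abstract}

\maketitle

\section{Introduction}

In a screening problem a monopolist posts a price $v(y)$ for each product
$y$, without being able to tell her customers apart. A customer of type $x$
buys a product maximizing $b(x,y)-v(y)$, and the maximum value $u(x)$ is his
indirect utility. Following Rochet and Chon\'e \cite{RC} and Carlier
\cite{Carlier}, one takes $u$ as the monopolist's unknown. It ranges over the
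$b$-convex functions, so the methods of convex optimization become available
only if these functions form a convex set.

When $b(x,y)=x\cdot y$ they do, and for smooth functions the reason can be
given in a line: $Du$ is confined to a convex set, and $D^2u\ge0$ is a convex
constraint. For general preferences the question was settled by Figalli, Kim
and McCann \cite[Theorem 3.2]{FKM}. The answer is a fourth order inequality
on $b$ called non-negative cross-curvature. A variant of its sufficiency was
found independently by Sei \cite{Sei}. The theorem has been extended to
unequal dimensions by Pass \cite{Pass}, to utilities nonlinear in price by
McCann and Zhang \cite{MZ}, and to arbitrary sets by L\'eger, Todeschi and
Vialard \cite{LTV}.

The heart of the proof in \cite{FKM} is a theorem of Kim and McCann
\cite{KM2}, which integrates the fourth order inequality along a family of
curves to obtain a global inequality, the convexity of the ``sliding
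mountain''. In \cite{LTV} the global inequality serves as a definition, and
the same theorem supplies the link with the differential condition.

Our purpose is to show that this step can be bypassed, because the one-line
explanation of the bilinear case is valid in general. The $b$-convexity of a
$C^2$ function is decided by a pointwise test $D^2u\ge A(x,Du)$, whatever the
curvature of $b$ (Proposition~\ref{P:test}). Non-negative cross-curvature
says that $A$ is convex in its second argument. The theorem follows by
putting these two statements side by side.

\section{Hypotheses: the setting}

Agent and product types range over the closures of bounded open sets
$X,Y\subset\R^n$. The hypotheses of \cite{FKM} are as follows.

\smallskip
\noindent\B0\ $b\in C^4(\cl X\times\cl Y)$.

\noindent\B1\ For all $(x,y)\in\cl X\times\cl Y$, the maps $D_xb(x,\cdot)$ on
$\cl Y$ and $D_yb(\cdot,y)$ on $\cl X$ are diffeomorphisms onto their images.
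In particular, $D^2_{xy}b$ is invertible.

\noindent\B2\ For all $(x,y)\in\cl X\times\cl Y$, the sets $Y_x:=D_xb(x,Y)$
and $X_y:=D_yb(X,y)$ are convex.

\noindent\B3\ (Non-negative cross-curvature.) Whenever $x:[-1,1]\to\cl X$ and
$y:[-1,1]\to\cl Y$ make $s\mapsto D_yb(x(s),y(0))$ and
$t\mapsto D_xb(x(0),y(t))$ affine,
\begin{equation}\label{cross}
\frac{\partial^4}{\partial s^2\partial t^2}\bigg|_{s=t=0}b(x(s),y(t))\ge0 .
\end{equation}

As usual, a $C^k$ function on a compact set is the restriction of a $C^k$
function on a neighbourhood. The sets $Y_x$ and $X_y$ are open, with convex
closures $\cl Y_x=D_xb(x,\cl Y)$ and $\cl X_y=D_yb(\cl X,y)$. For
$q\in\cl Y_x$, let $y_b(x,q)$ be the unique $y\in\cl Y$ with $D_xb(x,y)=q$,
and put
\[
A(x,q):=D^2_{xx}b(x,y_b(x,q)).
\]
If $b\in C^k$ with $k\ge2$, the inverse function theorem makes $y_b$ jointly
$C^{k-1}$, so $A$ is jointly $C^{k-2}$. Symmetric matrices are ordered as
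quadratic forms. We shall also use the following versions of \B0\ and \B3.

\smallskip
\noindent\Bp0\ $b\in C^2(\cl X\times\cl Y)$.

\noindent\Bp3\ For all $x\in\cl X$, $q_0,q_1\in\cl Y_x$ and $t\in[0,1]$,
\begin{equation}\label{Aconvex}
(1-t)A(x,q_0)+tA(x,q_1)\ \ge\ A(x,(1-t)q_0+tq_1).
\end{equation}

\begin{remark}[Origin of the conditions]
The matrix $A$ comes from the work of Ma, Trudinger and Wang \cite{MTW}. The
weak form (A3w) of their condition requires convexity of
$\xi\cdot A(x,\cdot)\xi$ only in directions orthogonal to $\xi$. Condition
\B3\ is due to Kim and McCann \cite{KM1,KM2}, who also noted that it amounts
to \Bp3\ when $b\in C^4$; see \cite[(2.6)]{KM2}. We verify this below by the
chain rule.
\end{remark}

\section{Results concerning the principal's feasible set}

\begin{definition}[$b$-convexity]
For functions $u$ on $\cl X$ and $v$ on $\cl Y$, set
\[
u^{b^*}(y)=\sup_{x\in\cl X}\,[b(x,y)-u(x)],\qquad
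v^b(x)=\sup_{y\in\cl Y}\,[b(x,y)-v(y)].
\]
We call $u:\cl X\to\R$ \emph{$b$-convex} if $u=(u^{b^*})^b$, and
$v:\cl Y\to\R$ \emph{$b^*$-convex} if $v=(v^b)^{b^*}$. We write $\V$ for the
set of $b$-convex functions, and
\[
\partial^bu(x):=\{y\in\cl Y\mid x\text{ minimizes }u-b(\cdot,y)
\text{ over }\cl X\}.
\]
\end{definition}

The first assertion below is the theorem of Figalli, Kim and McCann. The
second extends it to $C^2$ preferences, and is what our argument gives
directly.

\begin{theorem}[Convexity of the feasible set]\label{T:main}
Assume \B1\ and \B2.
\begin{enumerate}
\item[(a)] Under \B0, the set $\V$ is convex if and only if \B3\ holds.
\item[(b)] Under \Bp0, the set $\V$ is convex if and only if \Bp3\ holds.
\end{enumerate}
\end{theorem}

To recall the economic meaning, let $c(y)$ be the cost of making product $y$,
let the Borel probability measure $\mu$ on $\cl X$ describe the population of
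agents, and let $u_\emptyset$ be their reservation utility. The principal
chooses $u\in\U_0:=\{u\in\V\mid u\ge u_\emptyset\}$ and posts the prices
$u^{b^*}$. The best responses of agent $x$ then form the set
$\partial^bu(x)$. If ties are broken in her favour, her losses are
\begin{equation}\label{loss}
L(u)=\int_{\cl X}\Big(u(x)+\min_{y\in\partial^bu(x)}[c(y)-b(x,y)]\Big)\,d\mu(x).
\end{equation}
For continuous $c$ the integrand is bounded and lower semicontinuous, since
the graph of $\partial^bu$ is compact. We recover the convexity of her
problem \cite[Corollary 4.4]{FKM}, now for $C^2$ preferences.

\begin{corollary}[A convex program]\label{C:program}
Assume \Bp0, \B1, \B2\ and \Bp3, and let $c$ be $b^*$-convex. Then $L$ is a
convex functional on the convex set $\U_0$.
\end{corollary}

\section{Local formulation}

Both results come from the following test. No curvature condition appears
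among its hypotheses.

\begin{proposition}[Second order test for $b$-convexity]\label{P:test}
Assume \Bp0, \B1\ and \B2. Let $u\in C^2(\cl X)$ satisfy $Du(x)\in\cl Y_x$
for all $x\in\cl X$. Then $u$ is $b$-convex if and only if
\begin{equation}\label{test}
D^2u(x)\ge A(x,Du(x))\qquad\text{for all }x\in\cl X.
\end{equation}
In that case $T(x):=y_b(x,Du(x))$ belongs to $\partial^bu(x)$ for all
$x\in\cl X$.
\end{proposition}

The idea is easy to state in economic terms. An agent who reports type $x$
receives the product $T(x)$ and pays $b(x,T(x))-u(x)$. We must show that an
agent of type $z$ does best by telling the truth. Condition \eqref{test}
implies that he never loses by shifting his report infinitesimally towards
$z$, and that he gains if the shift changes his product. At a best report,
therefore, the shift leaves his product unchanged to first order and only
makes the lie smaller. If ties between best reports are broken in favour of
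honesty, the truth is the only candidate left.

\begin{example}
If $b(x,y)=x\cdot y$ then $A=0$, and \eqref{test} is the Hessian test for
convexity. If $n=1$ and $b_{xy}>0$, then \eqref{test} says that $T$ is
non-decreasing, which is the classical Spence--Mirrlees criterion.
\end{example}

\section{Discussion and conclusions}

The proof in \cite{FKM} has three layers. The first is a curvature identity
\cite[Lemma 4.5]{KM1}. The second \cite[Lemma 6.1]{FKM}, taken from
\cite[Theorem 2.10]{KM2}, shows \B3\ to be equivalent to convexity of
$q\mapsto b(z,y_b(x,q))-b(x,y_b(x,q))$. There one differentiates twice in
$q$, joins $x$ to $z$ by a curve adapted to each value of $q$, differentiates
twice more along that curve, checks two initial conditions, and integrates
back. The third layer passes between this convexity and that of $\V$.

From the third layer we keep the observation that supporting functions can be
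added. The second layer disappears, and in its place stands the first order
condition at a maximum point. Of the first layer only the chain rule
\eqref{chain} remains, and it serves just to translate the hypothesis.
Cross-curvature is used once, pointwise, in a line which proves both
implications. That the fourth order argument has been removed, and not merely
relocated, is shown by Theorem~\ref{T:main}(b): for $b\in C^2$ the
derivatives on which it operates need not exist.

\begin{remark}[Earlier local criteria]
Under (A3w) or a variant of it, local $b$-convexity is known to imply global
$b$-convexity. See Trudinger and Wang \cite{TW}, Villani
\cite[Theorem 12.46]{Villani}, Trudinger \cite[Lemma 2.1]{Trudinger} and, for
$C^2$ costs, Loeper and Trudinger \cite{LT}. The journal version of
\cite{FKM} also contains such a criterion (its Theorem A.1, as quoted in
\cite{MZ}). We do not know an earlier statement of Proposition~\ref{P:test}
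without a curvature hypothesis. Unlike the results of \cite{TW,LT}, it covers
only $C^2$ functions, but these are all we need.

Studying the payoff from a false report is standard in incentive theory. It
goes back to Mirrlees \cite{Mirrlees} in one dimension, and was used by
McAfee and McMillan \cite{MM} in several dimensions under a more restrictive
single crossing condition. When \eqref{test} is strict our tie-breaking step
is unnecessary, and the proposition is akin to Delano\"e's observation that
gradient diffeomorphisms of closed manifolds are optimal maps \cite{Delanoe}.
None of these results is used below.
\end{remark}

\section{Proofs}

We use the usual restatement of the definition: for $u:\cl X\to\R$,
\begin{equation}\label{support}
u\in\V\quad\Longleftrightarrow\quad
\partial^bu(x)\ne\emptyset\ \text{ for every }x\in\cl X.
\end{equation}
Indeed, $u(x)\ge b(x,y)-u^{b^*}(y)$ for all $y$, with equality exactly when
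$y\in\partial^bu(x)$. This gives $\Leftarrow$. If $u\in\V$, then $u^{b^*}$ is
finite somewhere and is a supremum of uniformly Lipschitz functions, hence is
continuous. So the supremum defining $(u^{b^*})^b(x)=u(x)$ is attained, which
gives $\Rightarrow$.

\begin{proof}[Proof of Proposition \ref{P:test}]
The map $T$ is $C^1$. Let $M(x)$ be the invertible matrix with entries
$M_{ij}=b_{x^iy^j}(x,T(x))$. Differentiating $Du(x)=D_xb(x,T(x))$ gives
\[
W:=D^2u-A(\cdot,Du)=M\,DT .
\]
Suppose $u\in\V$, and take $x\in X$ and $y\in\partial^bu(x)$. The first order
condition at the minimum $x$ of $u-b(\cdot,y)$ gives $y=T(x)$, and the second
gives $W(x)\ge0$. By continuity $W\ge0$ on $\cl X$.

Conversely, suppose $W\ge0$. Fix $z\in\cl X$ and define $C^1$ functions on
$\cl X$ by
\begin{align*}
F(x)&:=u(x)-b(x,T(x))+b(z,T(x)),\\
P(x)&:=D_yb(z,T(x))-D_yb(x,T(x)).
\end{align*}
It suffices to show that $z$ maximizes $F$. Indeed $F(z)=u(z)$, so the
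inequalities $F(x)\le F(z)$ for all choices of $z$ say that
$T(x)\in\partial^bu(x)$.

Define a continuous vector field $\xi$ by $M^{\top}\xi=P$, and write
$\partial_\xi$ for the derivative in the direction $\xi$. Given $x\in\cl X$,
hypotheses \B1--\B2\ provide a curve $x_s\in\cl X$ with
\[
D_yb(x_s,T(x))=(1-s)D_yb(x,T(x))+sD_yb(z,T(x)),\qquad 0\le s\le1 .
\]
It leaves $x$ with velocity $\xi(x)$. Hence for each $\varphi\in C^1(\cl X)$,
\begin{equation}\label{fermat}
\partial_\xi\varphi\le0\quad\text{at every maximum point of $\varphi$ on $\cl X$.}
\end{equation}
On the other hand, $Du=D_xb(\cdot,T)$ gives
\begin{equation}\label{key}
\partial_\xi F=P\cdot DT\,\xi=\xi\cdot M\,DT\,\xi=\xi\cdot W\xi\ \ge\ 0
\quad\text{throughout }\cl X.
\end{equation}

For $k=1,2,\dots$ let $x^k$ maximize $F-|P|^2/k$ over $\cl X$. By
\eqref{fermat} and \eqref{key}, $\partial_\xi|P|^2\ge k\,\partial_\xi F\ge0$
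at $x^k$. A limit point $\bar x$ of this sequence therefore maximizes $F$ and
satisfies $\partial_\xi|P|^2(\bar x)\ge0$.

At $\bar x$, \eqref{fermat} and \eqref{key} give $\xi\cdot W\xi=0$. As $W$ is
symmetric and non-negative, $W\xi=0$, so $\partial_\xi T=M^{-1}W\xi=0$. Thus
$T$ may be held fixed in computing $\partial_\xi P$ at $\bar x$, which yields
$\partial_\xi P=-M^{\top}\xi=-P$. Consequently
\[
0\le\partial_\xi|P|^2(\bar x)=-2|P(\bar x)|^2 .
\]
So $P(\bar x)=0$, and $\bar x=z$ by \B1.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:main}]
(b) The set $\V$ is convex if and only if it contains all the functions
\begin{equation}\label{average}
m=(1-t)\,b(\cdot,y_0)+t\,b(\cdot,y_1),\qquad y_0,y_1\in\cl Y,\quad t\in[0,1].
\end{equation}
This is necessary because $b(\cdot,y_i)\in\V$ by \eqref{support}. To see that
it suffices, let $u_0,u_1\in\V$ and $u_t=(1-t)u_0+tu_1$. Given $x\in\cl X$,
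form $m$ from points $y_i\in\partial^bu_i(x)$. Then $x$ minimizes $u_t-m$, so
\begin{equation}\label{inclusion}
\emptyset\ne\partial^bm(x)\subset\partial^bu_t(x),
\end{equation}
and $u_t\in\V$ by \eqref{support}.

Now take any $m$ as in \eqref{average}. With $q_i=D_xb(x,y_i)$ we have
\[
Dm(x)=(1-t)q_0+tq_1,\qquad D^2m(x)=(1-t)A(x,q_0)+tA(x,q_1).
\]
By \B2, $Dm(x)\in\cl Y_x$, so Proposition~\ref{P:test} applies, and the test
\eqref{test} for $m$ is precisely inequality \eqref{Aconvex}. As $y_i$ ranges
over $\cl Y$, the point $q_i$ ranges over $\cl Y_x$. Hence all the functions
\eqref{average} lie in $\V$ if and only if \Bp3\ holds.

(a) It remains to check that \B3\ and \Bp3\ agree when $b\in C^4$. For curves
as in \B3, put $x=x(0)$, $\xi=x'(0)$ and $q(t)=D_xb(x,y(t))$. The chain rule
gives
\begin{equation}\label{chain}
\frac{\partial^2}{\partial s^2}\bigg|_{s=0}b(x(s),y(t))
=\xi\cdot A(x,q(t))\xi+q(t)\cdot x''(0).
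\end{equation}
Since $q(t)$ is affine, the left side of \eqref{cross} equals
$\frac{d^2}{dt^2}\big|_{t=0}\,\xi\cdot A(x,q(t))\xi$. So \Bp3\ implies \B3.
Conversely, at a base point $(x,y)\in X\times Y$ all sufficiently small $\xi$
and $q'(0)$ occur, because $X_y$ and $Y_x$ are open. Thus \B3\ makes
$\xi\cdot A(x,\cdot)\xi$ convex on $Y_x$ for all $x\in X$ and $\xi\in\R^n$.
This is \eqref{Aconvex} for $q_i=D_xb(x,y_i)$ and
$(x,y_0,y_1)\in X\times Y\times Y$. It extends to
$\cl X\times\cl Y\times\cl Y$ by continuity.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C:program}]
The set $\U_0$ is convex by Theorem~\ref{T:main}(b). Given $u_0,u_1\in\U_0$,
$t\in[0,1]$ and $x\in\cl X$, let $y_i\in\partial^bu_i(x)$ attain the minima
in \eqref{loss}, and define $m$ by \eqref{average}. Choose
$y\in\partial^bm(x)$; then $y\in\partial^bu_t(x)$ by \eqref{inclusion}. By
\eqref{support} with the roles of agents and products exchanged, there is
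$z\in\cl X$ such that $y$ minimizes $c-b(z,\cdot)$. These two properties of
$y$ give
\begin{align*}
b(z,y)-b(x,y)&\le m(z)-m(x),\\
c(y)-b(z,y)&\le(1-t)c(y_0)+tc(y_1)-m(z).
\end{align*}
Adding them yields
\[
c(y)-b(x,y)\le(1-t)[c(y_0)-b(x,y_0)]+t[c(y_1)-b(x,y_1)].
\]
So the integrand in \eqref{loss} is a convex function of $u$ for each $x$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Carlier} G. Carlier, \emph{A general existence result for the
principal-agent problem with adverse selection}, J. Math. Econom. 35 (2001),
129--150.

\bibitem{Delanoe} Ph. Delano\"e, \emph{Differential geometric heuristics for
Riemannian optimal mass transportation}, in Differential Equations: Geometry,
Symmetries and Integrability, Abel Symp. 5, Springer, 2009.

\bibitem{FKM} A. Figalli, Y.-H. Kim and R. J. McCann, \emph{When is
multidimensional screening a convex program?}, J. Econom. Theory 146 (2011),
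454--478; arXiv:0912.3033. Unless otherwise stated, numbering follows the
2009 preprint.

\bibitem{KM1} Y.-H. Kim and R. J. McCann, \emph{Continuity, curvature, and
the general covariance of optimal transportation}, J. Eur. Math. Soc. 12
(2010), 1009--1040.

\bibitem{KM2} Y.-H. Kim and R. J. McCann, \emph{Towards the smoothness of
optimal maps on Riemannian submersions and Riemannian products (of round
spheres in particular)}, J. Reine Angew. Math. 664 (2012), 1--27. Numbering
follows arXiv:0806.0351.

\bibitem{LTV} F. L\'eger, G. Todeschi and F.-X. Vialard, \emph{Nonnegative
cross-curvature in infinite dimensions: synthetic definition and spaces of
measures}, arXiv:2409.18112.

\bibitem{LT} G. Loeper and N. S. Trudinger, \emph{Weak formulation of the MTW
condition and convexity properties of potentials}, arXiv:2007.02665.

\bibitem{MTW} X.-N. Ma, N. S. Trudinger and X.-J. Wang, \emph{Regularity of
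potential functions of the optimal transportation problem}, Arch. Ration.
Mech. Anal. 177 (2005), 151--183.

\bibitem{MM} R. P. McAfee and J. McMillan, \emph{Multidimensional incentive
compatibility and mechanism design}, J. Econom. Theory 46 (1988), 335--354.

\bibitem{MZ} R. J. McCann and K. S. Zhang, \emph{On concavity of the
monopolist's problem facing consumers with nonlinear price preferences},
Comm. Pure Appl. Math. 72 (2019), 1386--1423; arXiv:1709.00632.

\bibitem{Mirrlees} J. A. Mirrlees, \emph{An exploration in the theory of
optimum income taxation}, Rev. Econom. Stud. 38 (1971), 175--208.

\bibitem{Pass} B. Pass, \emph{Convexity and multi-dimensional screening for
spaces with different dimensions}, J. Econom. Theory 147 (2012), 2399--2418.

\bibitem{RC} J.-C. Rochet and P. Chon\'e, \emph{Ironing, sweeping, and
multidimensional screening}, Econometrica 66 (1998), 783--826.

\bibitem{Sei} T. Sei, \emph{A Jacobian inequality for gradient maps on the
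sphere and its application to directional statistics}, Comm. Statist. Theory
Methods 42 (2013).

\bibitem{Trudinger} N. S. Trudinger, \emph{On the local theory of prescribed
Jacobian equations}, Discrete Contin. Dyn. Syst. 34 (2014), 1663--1681.

\bibitem{TW} N. S. Trudinger and X.-J. Wang, \emph{On strict convexity and
continuous differentiability of potential functions in optimal
transportation}, Arch. Ration. Mech. Anal. 192 (2009), 403--418.

\bibitem{Villani} C. Villani, \emph{Optimal Transport: Old and New},
Grundlehren Math. Wiss. 338, Springer, 2009.

\end{thebibliography}

\end{document}
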